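# Exact Limits of Invisible Fingerprinting for Many Short Flows in a Shared Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice controls the $M$ input links of an anonymous network and may delay packets. Bob watches the output links and shares a secret key with her. They want to match inputs to outputs without alerting Willie, who sees everything that Alice releases. We study this problem when $M$ grows and the flows stay short. The flows are independent samples from a fixed law whose packet count has finite variance and whose packet times have finite Fisher information. The network neither drops nor adds packets. Its delays are arbitrary, but it moves the average packet by at most $B=M^{b+o(1)}$ positions in the merged packet order.

For flows of $n\ge2$ packets and $B\to\infty$, we prove that the largest fraction of flows that can be invisibly traced through the worst such network is exactly
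$$\min\left\{1,\ (n-1)\frac{(1-2b)^+}{1+2b}\right\}.$$
We also find the exact fraction for Poisson flows in a fixed time window. For $0<b\le1$, the Poisson formula holds as well for $M^{b}$ parallel shared $M/M/1$ queues with fixed load and secret random routing. Through a single first-in first-out relay, almost every flow with at least two packets can be traced, however large $M$ is. For Poisson flows and $1/2\le b<1$, the number of traceable flows falls to $M^{3/2-b+o(1)}$.

## I. Introduction

An anonymous relay hides a flow among the other flows that pass through it. Encryption prevents an observer from matching inputs to outputs by content, and a mix reorders packets to prevent matching by timing [1], [2]. Flow fingerprinting attacks this protection by writing an identifier into the timing of each flow before it enters the network. The attack is most dangerous when it is *invisible*, because the operator then has no evidence that it is taking place.

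Timing marks have been studied extensively. Wang and Reeves [3] quantize inter-packet delays. Houmansadr and Borisov introduce flow-dependent watermarks [4] and fingerprints for large numbers of flows [5]. Kiyavash et al. [6] expose several watermarks by pooling marked flows. Elices and Pérez-González [7] formulate a game against a relay that delays packets and adds dummy traffic, with a detector that knows the input timings. Cao et al. [8] analyze the buffer stability of causal quantization. Chakinala et al. [9] study communication by reordering numbered packets against a jammer, and Estévez-Tapiador et al. [10] show that such reorderings can be statistically anomalous.

Soltani, Goeckel, Towsley, and Houmansadr [11], [12] asked how many flows can be traced with provable invisibility. They consider Poisson flows of known rates and parallel $M/M/1$ queues, with one monitored flow per queue. In a long window of length $T$, their construction traces on the order of $T/\log T$ flows when all flows are marked. They also show how to trace $o(\sqrt M)$ out of $M$ flows, subject to a capacity limit, when a secret subset is marked. They give no converse, and they list reordering and more general queueing networks as future work.

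We consider their question when the monitored flows share the network: given a fixed window and a large number $M$ of flows, what fraction can be traced invisibly, and how much must the network mix to prevent it? We measure mixing by the *depth* $B=M^{b+o(1)}$, the mean displacement of a packet in the merged order. We assume throughout that flows are independent and identically distributed (i.i.d.), that their law is *regular* (Definition 1), and that the network neither loses nor adds packets. Our contributions are:

- If $B=o(M^{1/2-1/n})$, a simple codebook traces almost all flows with at least $n\ge3$ packets (Theorem 1).
- When flows carry one another's fingerprints, a positive fraction can be traced for every $b<1/2$ (Theorem 2). Neither of these two schemes uses the traffic law.
- We prove a converse for all causal schemes (Theorem 3). It matches Theorem 2 under a stochastic ordering condition that holds for Poisson flows and for flows of fixed length (Corollary 1).
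- For Poisson flows, the same fraction is exact for $M^b$ parallel shared $M/M/1$ queues with fixed load and secret random routing, $0<b\le1$ (Theorem 4).
- For Poisson flows and $1/2\le b<1$, the optimal number of traced flows is $M^{3/2-b+o(1)}$ (Theorem 5).

The constructions use dithered quantization [13] and random binning [14]. The scale $\sqrt M$ is an instance of the square root law [15], [16], which was applied to packet buffering in [17]. The new steps are an invisible code written in the interleaving of the flows, and a converse showing that the first packet of a flow is, to first order, useless for identifying other flows.

Section II gives the model. Sections III and IV present the two constructions, and Section V proves the converse. Sections VI and VII treat shared queues and deep mixing. Sections VIII–X contain the discussion, future work, and conclusion.

## II. System Model, Definitions, and Metrics

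### A. System Model

A flow is a finite set of packet times $X_1<\dots<X_N$ in a fixed window $(0,T)$. We put $X_k=\infty$ for $k>N$, and we call every packet but the first a *later packet*. Unless we say *real time*, we measure time after the change of variable $t\mapsto\log(t/(T-t))$, so that the window becomes $\mathbb R$.

Alice receives $M$ independent flows with law $P$, indexed by $1,\dots,M$. She may delay packets or withhold them. She cannot create packets or change their order within a flow. Her decisions depend causally on all $M$ flows and on a key that she shares with Bob. The key is independent of the traffic and may be of any size. She has no other channel to Bob and no feedback from the network.

Willie sees the $M$ indexed flows that Alice releases. He knows $P$ and the scheme, but not the key or Alice's input.

The network delivers each flow on a separate output link, preserving the order within the flow. Its behavior depends only on Alice's output and its own randomness. Bob sees the exit time, exit order, and link of every packet. He labels each link with at most one input index. We consider two settings.

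1. **Setting 1:** The network is arbitrary, subject to having depth at most $B\ge1$ (Definition 2). Alice and Bob know only $B$.
2. **Setting 2:** The flows are Poisson with real-time rate $\lambda$. The network consists of $K$ initially empty first-in first-out (FIFO) queues, where $K$ divides $M$. Service is exponential with rate $\mu M/K$, where $\mu>\lambda$. A secret uniformly random assignment sends $M/K$ flows to each queue. An independent secret uniform permutation assigns the output links.

Setting 2 is the shared-queue network of [11] when the interfering flows are themselves monitored.

### B. Definitions

Let $p_n$ be the symmetric density on $\mathbb R^n$ of the packet times listed in random order, normalized so that $\int p_n=\mathbb P(N=n)$.

**Definition 1 (Regular traffic).** The law $P$ is *regular* if $\mathbb P(N\ge2)>0$, $\mathbb E N^2<\infty$, each $\sqrt{p_n}$ is weakly differentiable, and
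$$J=\sum_{n\ge1}n\int\left|\nabla\sqrt{p_n}\right|^2<\infty .$$

This Fisher information condition allows dependence within a flow. It holds for Poisson flows, for renewal flows with a log-Lipschitz gap density, and for flows of fixed length with a log-Lipschitz joint density in real time. It implies that the packet intensity $\rho$ of a flow is bounded. These facts are proved in Appendix A.

**Definition 2 (Depth).** Rank all packets, starting from $0$, once by entry into the network and once by exit. The *displacement* of a packet is the absolute difference of its two ranks. The network has *depth at most $B$* if, under unmodified traffic, the expected total displacement is at most $BM\,\mathbb EN$.

A single FIFO server, or a tandem of them, has depth zero whatever the service times are.

**Definition 3 (Invisibility).** Let $V$ be the total variation distance between the law of Alice's output and $P^M$. With equal priors, Willie's least error probability is $(1-V)/2$. A scheme is *invisible* if $V\to0$ as $M\to\infty$.

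**Definition 4 (Reliability).** A nonempty flow is *traced* if Bob labels its link with its index. A fraction $f$ is *achievable* if, for every $\eta>0$, some invisible scheme traces at least $(f-\eta)M$ flows with probability tending to one, for every sequence of networks allowed by the setting.

We abbreviate "with probability tending to one" to w.h.p. Order notation for random quantities is meant in probability, and logarithms are natural. Since $\mathbb EN^2<\infty$, the Cauchy–Schwarz inequality shows that any $o(M)$ flows hold $o(M)$ packets.

Define
$$a=\mathbb P(N\ge2),\qquad \nu=\mathbb E[N\mid N\ge2],\qquad G(t)=\sum_{k\ge2}\mathbb P(t<X_k<\infty).$$
The mean number of later packets in a flow is $G(-\infty)=a(\nu-1)$. The fundamental limit will be
$$f(b)=a\min\{1,(\nu-1)\kappa\},\qquad \kappa=\frac{(1-2b)^+}{1+2b}. \tag{1}$$
Our upper and lower bounds agree whenever
$$G(t)\ge(\nu-1)\,\mathbb P(t<X_2<\infty)\quad\text{for all }t. \tag{2}$$
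Condition (2) says that a typical later packet is stochastically no earlier than a typical second packet. It is immediate when $N$ is constant, and it holds for Poisson flows (Appendix A).

## III. Scenario 1: Each Flow Carries Its Own Fingerprint, Setting 1

We first describe how Alice writes a digit into a packet. Fix $\delta>0$ and positive integers $D,Q$. Cut the time axis into *cells* $[c\delta,(c+1)\delta)$, $c\in\mathbb Z$. A rank $r$ has *block* $\lfloor r/D\rfloor$ and *digit* $\lfloor r/D\rfloor\bmod Q$.

Alice holds the packets of each cell until it ends and releases them during the next cell. They therefore occupy the same interval of ranks as in her input. Each packet *requests* a digit, and she proceeds as follows.

1. She visits the packets in random order. Each gets a uniformly chosen free rank with its requested digit, if one remains.
2. She assigns the remaining packets to the remaining ranks uniformly at random.
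3. She draws one independent uniform time in the next cell for each packet, sorts these times, and uses them in rank order.

A flow with several packets in the cell uses its assigned times in its own packet order.

The requests are *fresh* if those of each cell are i.i.d. uniform on $\mathbb Z_Q$, conditionally on the whole input and on the requests and releases of earlier cells. A flow is *clean* if its packets arrive in distinct cells, and each gets its requested digit and leaves the network with a rank in the same block. Bob reads the requests of a clean flow directly from its exit ranks.

Let $\bar P_\delta$ be the law obtained from $P$ by moving every packet to an independent uniform time in its own cell. Let $P_\delta$ be the law obtained by using the next cell instead.

**Lemma 1.** *If $P$ is regular, then $\bar P_\delta^M$ and $P_\delta^M$ are both within total variation distance $2\delta\sqrt{MJ}$ of $P^M$.*

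**Lemma 2.** *Let $P$ be regular. All rules that produce fresh requests give the same joint law of input, requests, and output, and the output has law $P_\delta^M$. Suppose also that*
$$\delta\sqrt M\to0,\qquad D/B\to\infty,\qquad QD=o(\delta M). \tag{3}$$
*Then the scheme is invisible, and in Setting 1 all but $o(M)$ flows are clean.*

The proofs are in Appendices B and C.

**Theorem 1.** *Consider Setting 1. Fix $n\ge3$ and let $B=o(M^{1/2-1/n})$. There is a scheme, not depending on $P$, that for every regular $P$ is invisible and traces all but $o(M)$ of the flows with at least $n$ packets.*

**Proof. Construction:** Put $w=(M^{1/2-1/n}/B)^{1/4}$, so that $w\to\infty$, and take
$$\delta=\frac1{w\sqrt M},\qquad D=\lceil wB\rceil,\qquad Q=\lceil wM^{1/n}\rceil .$$
The key consists of $M$ independent uniform codewords in $\mathbb Z_Q^n$. The first $n$ packets of flow $i$ request the digits of codeword $i$. Any further packets request independent uniform digits. Bob reads the first $n$ digits on each link and looks them up in the codebook.

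**Analysis:** (*Invisibility*) The requests are fresh. Also $QD\le4\sqrt M/w^2=o(\delta M)$, so Lemma 2 applies.

(*Reliability*) A clean flow with at least $n$ packets is traced unless another flow has the same codeword. That event has probability at most $M/Q^n\le w^{-n}$, which tends to zero. ∎

## IV. Scenario 2: Flows Carry One Another's Fingerprints, Setting 1

When a flow is too short to hold its own index, Alice can pool the later packets of all flows into one channel and use it to describe some of the flows. Define
$$\underline f(b)=\inf_{t\in\mathbb R}\left\{\mathbb P(X_2\le t)+\kappa G(t)\right\}. \tag{4}$$

**Theorem 2.** *Consider Setting 1 with $B=M^{b+o(1)}$, $0\le b<1/2$. For each $\eta\in(0,1/2)$ there is a scheme, not depending on $P$, with the following properties for every regular $P$. It is invisible, it traces at least $(\underline f(b)-5\eta)M$ flows w.h.p., and it assigns only $o(M)$ wrong labels.*

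**Proof. Construction:** Take
$$\delta=\frac1{\sqrt M\log M},\qquad D=\lceil B\log M\rceil,\qquad Q=\left\lfloor\frac{\sqrt M}{D\log^2M}\right\rfloor,$$
$$S=QD\left\lceil\frac{\sqrt M}{QD}\right\rceil,\qquad Z=\left\lceil\frac SQ\log M\right\rceil .$$
Then (3) holds, $\sqrt M\le S\le2\sqrt M$, $Q=M^{1/2-b+o(1)}$, and $Z=M^{b+o(1)}$. The *frame* of rank $r$ is $\lfloor r/S\rfloor$. Each frame is a union of blocks and contains exactly $S/Q$ ranks with each digit.

Suppose that the first two packets of a flow arrive in different cells. Its *signature* $g$ consists of the block of its first packet and the frame containing the lowest rank of its second packet's cell. Alice knows $g$ before she assigns ranks in that cell. The *reading* of a link consists of the block of its first packet and the frame of its second, both computed from exit ranks.

The key has three independent parts:

- independent uniform digits $C_1,\dots,C_M$;
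- a uniformly random function $\psi$ from signatures to $\{1,\dots,Z\}$;
- a uniformly random function $\Phi$ with values in $\mathbb Z_Q$.

The *entry* of flow $i$ is the triple formed by $i$, the frame of its first packet, and $\psi(g)$. Put $s=\lceil\eta M\rceil$ and $\ell=\lfloor(1-2\eta)\kappa s\rfloor$. A *list* is a set of at most $\ell$ entries with distinct indices.

Alice groups consecutive cells into *epochs*. An epoch is completed at the first cell boundary by which it contains at least $s$ later packets. A flow is *waiting* if it acquired a signature in an earlier epoch and has not been listed. At the start of epoch $j$, she forms a list $W_j$ from the $\ell$ waiting flows of lowest index, or from all of them if fewer are waiting.

The first packet of flow $i$ requests $C_i$. For $k\ge2$, the $k$th packet of a flow with signature $g$ requests
$$\Phi(j,W_j,g,k),$$
where $j$ is the current epoch. If the flow has no signature, or if $(g,k)$ has already been used, the packet requests an independent uniform digit instead. Alice also switches to independent digits once the total number of packets exceeds $M\log M$. This has vanishing probability, and it makes the domains of $\psi$ and $\Phi$ finite.

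Bob keeps the links that have at least two packets and whose reading is unique. He accepts a pair $(j,W)$, with $j\le M$, if at least $(1-\eta)s$ later packets on these links show the digit $\Phi(j,W,g,k)$. Here $g$ is the link's reading and $k$ is the packet's position on the link.

For each entry $(i,F,z)$ in an accepted list, he looks for kept links whose first packet lies in frame $F$ and has digit $C_i$, and whose reading hashes to $z$ under $\psi$. If there is exactly one, he labels it $i$. Competing labels are resolved arbitrarily.

**Analysis:** (*Invisibility*) Each $C_i$ is used once, and $\Phi$ is never evaluated twice at the same argument. Thus the requests are fresh, even conditionally on $\psi$. By Lemma 2 the scheme is invisible. The same lemma shows that the input, the requests, and Bob's observation are jointly independent of $\psi$.

(*Reliability*) Call a flow with at least two packets *sound* if it is clean, its reading equals its signature, and no other flow has this value as its signature or reading. Appendix D proves that
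$$\text{all but }o(M)\text{ flows with at least two packets are sound,} \tag{5}$$
and that the largest cell holds $o(M)$ packets.

Every completed epoch has at least $s$ later packets, and all but $o(M)$ of them belong to sound flows. Hence w.h.p. Bob accepts the list of every completed epoch.

Now consider a pair $(j,W)$ that Alice did not use. Given her computation and Bob's observation, the values $\Phi(j,W,\cdot,\cdot)$ remain independent and uniform. When there are at most $2M\mathbb EN$ packets, which holds w.h.p., this pair is accepted with probability at most
$$2^{2M\mathbb EN}Q^{-(1-\eta)s}=M^{-(1/2-b)(1-\eta)s+o(M)}.$$
A list is specified by a set of indices and, for each index, a frame and a hash value. The number of pairs is therefore at most
$$M\,2^M\left(Z\lceil\sqrt M\log M\rceil\right)^{\ell}\le M^{(1/2-b)(1-2\eta)s+o(M)}.$$
By the union bound, w.h.p. Bob accepts no unused pair.

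Consider the entry of a sound flow. Its own link passes Bob's test. At most $S/Q$ other links have a first packet with the required frame and digit, and their readings differ from its signature. Since $\psi$ is independent of these data and of which flows are listed, one of these links passes with probability at most $S/(QZ)\le1/\log M$. So all but $o(M)$ entries in accepted lists lead to correct labels, and only $o(M)$ labels are wrong.

(*Number of flows*) If $G(-\infty)\le2\eta$, then $\underline f(b)\le2\eta$ and the claimed count is trivial. Otherwise w.h.p. at least one epoch is completed.

Let $j^*$ be the last completed epoch whose list included all flows then waiting. The first epoch has this property, so $j^*$ exists. Let $t$ be the time at which epoch $j^*$ ends.

The lists up to $j^*$ contain all but $s+o(M)$ of the flows with $X_2\le t$. Every subsequent completed epoch has $s+o(M)$ later packets and lists $\ell$ flows. Fewer than $s$ later packets follow the last completed epoch. The law of large numbers applies uniformly in $t$, because the relevant counts are monotone in $t$. Thus the number of flows listed in completed epochs is at least
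$$M\left[\mathbb P(X_2\le t)+(1-2\eta)\kappa G(t)-2\eta-o(1)\right].$$
Since $\underline f(b)\le1$, this is at least $M[\underline f(b)-4\eta-o(1)]$. ∎

For every regular law, $G(t)\ge\mathbb P(t<X_2<\infty)$, and hence $\underline f(b)\ge\kappa a>0$ when $b<1/2$. In particular $\underline f(0)=a$: through a FIFO relay, almost every flow with at least two packets can be traced.

## V. Converse

We use a timed mix [2]. Given $B$, let $L=\lceil2M\mathbb EN/B\rceil$. Cut the time axis into $L$ intervals, called *batches*, of equal $\rho$-mass. The mix releases the packets of a batch when the batch ends, interleaving the flows at random. It assigns output links by a uniform permutation.

A packet's displacement is at most the size of its batch. The expected sum of the squared batch sizes is at most $(M\mathbb EN)^2/L+M\mathbb EN^2$. The depth is therefore at most $B/2+\mathbb EN^2/\mathbb EN$, which is at most $B$ for large $B$.

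**Theorem 3.** *Let $P$ be regular, $b\ge0$, and $B=M^{b+o(1)}$ with $B\to\infty$. There is a timed mix of depth at most $B$ for which the following holds. For every $\eta>0$, uniformly over all schemes,*
$$\mathbb P\big(\text{at least }(f(b)+\eta)M\text{ flows are traced}\big)\le V+o(1).$$

**Proof. Construction:** Replacing $B$ by $\min\{B,\sqrt M\}$ does not change $f(b)$, so assume $B\le\sqrt M$ and $b\le1/2$. Use the mix above, and include all of Alice's and Bob's randomness in the key.

We tell Bob the *batch vector* of each link, that is, the batches in which its packets entered the mix. He can simulate his actual observation from these vectors.

Let $\beta(t)$ be the batch containing $t$, and assign withheld packets to batch $L+1$. The *shift* of a packet is its release batch minus its arrival batch. Put
$$\delta=\frac1{\sqrt M\log M},\qquad h=\left\lceil\frac{L\log^2M}{\sqrt M}\right\rceil=M^{1/2-b+o(1)},\qquad R=\lceil B\log^3M\rceil .$$
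By Lemma 1, we may assume that the input has law $\bar P_\delta^M$. This changes all probabilities by $o(1)$, uniformly over schemes.

**Analysis:** (*Invisibility*) Willie can compute
$$\Gamma=\sum_{\text{released packets}}\big(L+1-\beta(\text{release time})\big).$$
He checks two conditions:

1. $\Gamma$ is within $\frac12L\sqrt M\log M$ of its mean under $P^M$.
2. No batch contains packets from more than $B\log^2M$ flows.

Unmodified traffic satisfies both w.h.p. The first follows from $\operatorname{Var}\Gamma\le ML^2\mathbb EN^2$. For the second, each batch count is binomial with mean at most $B/2$, and we apply a Chernoff bound and a union bound over batches.

With probability at least $1-V-o(1)$, Alice's input and output therefore both pass. The difference of their values of $\Gamma$ is the total shift. On this event,
$$\text{total shift}\le L\sqrt M\log M, \tag{6}$$
and at most $M/\log M$ packets are shifted by more than $h$.

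(*Causality*) We next show how to generate most of a flow after Alice has committed to its first packet.

Let $\beta_c$ be the last batch meeting cell $c$. Call $c$ *admissible* if it lies in $[-\log M,\log M]$ and $\beta_c+h<L$. Its *deadline* $\tau_c$ is the end of batch $\beta_c+h$. A flow is *ordinary* if its first packet arrives in an admissible cell $c$ and no other packet of the flow arrives by $\tau_c$.

Only $o(M)$ nonempty flows are not ordinary. To see this, let $u(t)=\int_{-\infty}^t\rho/\mathbb EN$. Over one cell and the following $h+1$ batches, $u$ grows by at most $O(\delta)+(h+1)/L=o(1)$. Under $P$, almost surely no packet lies in an interval on which $u$ is constant. Thus $u(X_1)<u(X_2)$ almost surely for a nonempty flow, where $u(\infty)=1$. The claim follows under $P$, and then under $\bar P_\delta$ by Lemma 1.

Call the later packets of a flow its *tail*, which may be empty. Under $\bar P_\delta$, given that a flow is ordinary with first cell $c$, its tail is independent of the exact time of its first packet. Let $\mathcal T_c$ be the conditional law of the tail.

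Generate the input as follows.

1. For each flow, draw whether it is ordinary. If it is, draw only its first packet. Otherwise draw the whole flow.
2. Independently, give each flow $i$ a uniform *ticket* $r_i\in\{1,\dots,R\}$.
3. Independently, draw a table of independent tails $\Theta(c,y,r)\sim\mathcal T_c$, for all admissible cells $c$, batches $y$, and tickets $r$.
4. Run Alice. At time $\tau_c$, consider each ordinary flow $i$ of cell $c$. If its first packet has been released, say in batch $y_i$, give it the *name* $(c,y_i,r_i)$. If no other flow has this name, give it the tail $\Theta(c,y_i,r_i)$. Give all other ordinary flows of the cell new independent tails from $\mathcal T_c$.

The tickets and table entries of cell $c$ are not consulted before $\tau_c$. Given the past, the tails assigned at that time are therefore i.i.d. with law $\mathcal T_c$. They contain no packets up to $\tau_c$, and Alice is causal. So this procedure gives the correct joint law of key, input, and output.

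If a first packet is released in a batch containing at most $B\log^2M$ flows, its name is duplicated with conditional probability at most $1/\log M$. The expected number of such duplicated names is thus $o(M)$.

Call a flow *standard* if it took its tail from the table and all its shifts are at most $h$. Combining the estimates above, we obtain a deterministic $\xi=o(1)$ and an event $\mathcal E$, with $\mathbb P(\mathcal E)\ge1-V-o(1)$, on which:

- Alice's output passes Willie's checks;
- the flows that are not standard hold at most $\xi M$ input packets;
- the input has at most $(a(\nu-1)+\xi)M$ later packets;
- at most $(a+\xi)M$ input flows have two or more packets.

The event $\mathcal E$ does not involve the network's randomness.

(*Number of flows*) Given the table, the batch vectors are determined by a *description* with three parts. We count the descriptions that can occur on $\mathcal E$.

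1. *The set of names of standard flows.* A cell meets $O(\delta L+1)$ batches, so there are $O(h)$ choices of $y$ for each $c$. The number of possible names is $O(\delta^{-1}hR\log M)=M^{1+o(1)}$. There are $M^{o(M)}$ sets of at most $M$ such names.
2. *The shifts of their later packets, in order of name.* There are at most $2(h+1)^{(a(\nu-1)+\xi)M}$ choices.
3. *The nonempty batch vectors of the other flows.* With separators, these form a string of at most $2\xi M$ symbols over an alphabet of size $L+1$. There are $M^{o(M)}$ choices.

The total number of descriptions is at most
$$M^{(1/2-b)a(\nu-1)M+o(M)}. \tag{7}$$

List the standard flows by name, then the flows in part 3, and then the flows with empty output. Assign links by applying an independent uniform permutation to this list. The resulting assignment of flows to links is uniform and independent of Alice's data, as required.

Condition on the key, the table, and this permutation. Each description now determines Bob's observation, and hence a fixed guessed index for each name. The first cells and tickets of the flows remain independent across flows and retain their original laws.

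A guess $i$ for the name $(c,y,r)$ can be right only if flow $i$ starts in cell $c$ and has ticket $r$. This has probability at most
$$\frac{\delta\sup\rho}{R}=M^{-(1/2+b)+o(1)}.$$
Correct guesses involve distinct indices. Take a union bound over the descriptions in (7) and over the at most $2^M$ subsets of names in each. This gives
$$\mathbb P(\mathcal E,\text{ at least }m\text{ standard flows traced})\le M^{(1/2-b)a(\nu-1)M-(1/2+b)m+o(M)}.$$
For $m=\lceil(\kappa a(\nu-1)+\eta/2)M\rceil$, the bound is at most $M^{-\eta M/4+o(M)}$. On $\mathcal E$, at most $\xi M$ other flows are nonempty. This proves the upper bound $\kappa a(\nu-1)$.

It remains to prove the upper bound $a$. Links with at most one packet fall into $L+1$ classes according to their batch vectors. Given the key, Alice's output, and the batch vectors of all links, the indices are permuted uniformly and independently within each class.

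In one class, the expected number of $k$-element sets of correctly labeled links is at most $1/k!$. By the multinomial theorem, at least $m$ of these links are labeled correctly with probability at most $(L+1)^m/m!$. Take $m=\lceil\eta M/2\rceil$ and recall that $L=O(M/B)$. On $\mathcal E$, there are at most $(a+\xi)M$ other links.

Together, the two bounds give, for a constant $C$ depending on $P$,
$$\mathbb P\big(\mathcal E,\text{ at least }(f(b)+\eta)M\text{ traced}\big)\le M^{-\eta M/4+o(M)}+\left(\frac C{\eta B}\right)^{\eta M/2}. \tag{8}$$
Both terms tend to zero. ∎

**Corollary 1.** *Let $P$ be regular and satisfy (2). In Setting 1 with $B=M^{b+o(1)}$ and $B\to\infty$, the largest achievable fraction is exactly $f(b)$. For flows of exactly $n\ge2$ packets it is*
$$\min\left\{1,\ (n-1)\frac{(1-2b)^+}{1+2b}\right\}.$$
*For Poisson flows with $x=\lambda T$ it is*
$$\min\left\{1-(1+x)e^{-x},\ (x-1+e^{-x})\frac{(1-2b)^+}{1+2b}\right\}. \tag{9}$$

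**Proof.** By (2), the expression minimized in (4) is at least
$$\mathbb P(X_2\le t)+\kappa(\nu-1)\mathbb P(t<X_2<\infty)\ge f(b).$$
Theorem 2 gives achievability for $b<1/2$, and $f(b)=0$ otherwise. Theorem 3 gives the converse. ∎

## VI. Extension to Parallel Shared Queues, Setting 2

Corollary 1 concerns the worst network of a given depth. We now show that ordinary parallel queues attain the same limit, with the number of queues in place of the depth.

**Theorem 4.** *Consider Setting 2 with $\lambda,\mu,T$ fixed and $K=M^{b+o(1)}$, $0<b\le1$. The largest achievable fraction is (9). For every $\eta>0$, any scheme exceeds this fraction by $\eta$ with probability at most $V+o(1)$.*

**Proof.** (*Achievability*) The total displacement is at most twice the number of pairs of packets that exit in reversed order. In each such pair, the earlier packet is in the network when the later one enters.

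Under unmodified traffic, each queue is an initially empty $M/M/1$ queue with load $\lambda/\mu$. The mean number of packets in the network is therefore at most $K\lambda/(\mu-\lambda)$ at all times. Future Poisson arrivals are independent of the present state, so the expected number of reversed pairs is at most $\lambda MT\cdot K\lambda/(\mu-\lambda)$. Hence the depth is $O(K)$, and Corollary 1 applies.

(*Converse*) Use the batches and the event $\mathcal E$ from Theorem 3, with $B=\min\{K,\sqrt M\}$. In real time, the batches have equal length $\Delta=T/L$. With $\mu'=\mu M/K$, we have $\mu'\Delta\le\mu/(2\lambda)$.

Define a surrogate network that moves each packet back to the start of its batch, interleaves each batch uniformly at random, and then feeds the queues. Bob can simulate the surrogate from the batch vectors by drawing the queue assignment himself. So (8) holds for the surrogate. Since $b>0$, its right side is at most $M^{-cM}$ for some $c>0$.

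We compare the true network with the surrogate. A *group* is the set of packets with a common batch and queue. W.h.p. there are at most $2\lambda TM$ packets, and no flow has more than $\log M$ of them. On $\mathcal E$, the number of flows in a group is hypergeometric with mean at most $\log^2M$. It exceeds $\log^3M$ with probability at most $(e/\log M)^{\log^3M}$. There are $O(M^2)$ groups, so outside an event of probability $o(1)$, every group has at most $\log^4M$ packets.

Fix Alice's output and the assignments to queues and links, subject to these bounds. The surrogate reproduces the true service order in every queue with probability at least
$$(\log^4M)^{-2\lambda TM}=M^{-o(M)}.$$
Given the service order and arrival times $x_k$, the departure times $y_k$ of one queue have density [18]
$$\prod_k\mu' e^{-\mu'(y_k-\max\{x_k,y_{k-1}\})}\,\mathbf 1\{y_k>\max\{x_k,y_{k-1}\}\},\qquad y_0=0 .$$
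Moving each arrival back by at most $\Delta$ does not decrease the indicators. It decreases each exponential by a factor of at most $e^{\mu'\Delta}$.

Thus the law of Bob's true observation is at most $M^{o(M)}$ times its law under the surrogate. On $\mathcal E$, the probability of exceeding (9) by $\eta$ is at most $o(1)+M^{o(M)-cM}$, which tends to zero. ∎

## VII. Extension to Deep Mixing, Setting 1

For $b\ge1/2$ the traceable fraction is zero. We determine the exponent of the traceable number for Poisson flows.

**Theorem 5.** *Consider Setting 1 with Poisson flows, $\lambda$ and $T$ fixed, and $B=M^{b+o(1)}$, $1/2\le b<1$. Let $\eta>0$.*

1. *Some invisible scheme traces at least $M^{3/2-b-\eta}$ flows w.h.p. through any network of depth at most $B$.*
2. *There is a timed mix of depth at most $B$ through which any scheme traces $M^{3/2-b+\eta}$ or more flows with probability at most $V+o(1)$.*

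**Proof. Construction:** Fix an integer $n$ with $3/n<\min\{\eta,1-b\}$. Put
$$\delta=M^{b-1+3/n},\qquad Q=\lceil M^{2/n}\rceil,\qquad q=\frac1{\delta\sqrt M\log M}.$$
Divide each cell into $Q$ equal slots. As in [11], [12], Alice marks a secret random subset of the flows. The key makes each flow *active* independently with probability $q$ and gives it an independent uniform codeword in $\mathbb Z_Q^n$.

Inactive flows pass unchanged. For $k\le n$, the $k$th packet of an active flow is released uniformly within the slot of the next cell specified by its $k$th digit. Further packets use independent uniform slots. As before, a flow uses its assigned times in its own packet order.

Bob estimates a packet's real release time as its exit rank divided by $\lambda M$, and reads the corresponding slot. If a link has $n$ packets and spells the codeword of exactly one active flow, he gives it that flow's index.

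**Analysis:** (*Invisibility*) The output flows are i.i.d. with law $(1-q)P+qP_\delta$. The law $P_\delta$ is Poisson, with an intensity $\rho_\delta$ of total mass $\lambda T$. Since $\log\rho$ is 1-Lipschitz, $|\log(\rho_\delta/\rho)|\le2\delta$. Hence
$$\chi^2(P_\delta\|P)=\exp\left(\int\frac{(\rho_\delta-\rho)^2}{\rho}\right)-1=O(\delta^2).$$
The divergence for all $M$ flows is $(1+O(q^2\delta^2))^M-1$, which tends to zero.

(*Reliability*) Under unmodified traffic, the entry rank at real time $t$ is $\lambda Mt+O(\sqrt M)$, uniformly in $t$. All but $o(M)$ packets are displaced by at most $B\log M$. Bob therefore estimates all but $o(M)$ real times to within $M^{b-1+o(1)}$.

The same bound holds in transformed time for packets in $[-\log\log M,\log\log M]$, where the change of variable has derivative $O(\log M)$. This error is negligible compared with the slot length $\delta/Q\ge M^{b-1+1/n}/2$. Since $\rho$ is nearly constant on each slot, Bob reads all slots correctly on all but $o(M)$ links. By invisibility, this remains true when Alice runs the scheme.

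Condition on Alice's output and the network's behavior. The activity indicators remain independent. For an output flow with $n$ packets, $dP_\delta/dP$ lies between $e^{-2n\delta}$ and $e^{2n\delta}$, so it is active with conditional probability $(1+o(1))q$. It follows that w.h.p. at least $\mathbb P(N=n)qM/2$ active flows have $n$ packets and are read correctly.

The expected number of active flows with two packets in one cell, or with a duplicated codeword, is $o(qM)$. All the remaining flows just counted are traced. Part 1 follows from $qM=M^{3/2-b-3/n}/\log M$.

(*Converse*) Use the timed mix with parameter $B$. The derivation of (6) does not require $B\le\sqrt M$. So, outside an event of probability $V+o(1)$, the total shift is at most
$$A=\lfloor L\sqrt M\log M\rfloor=M^{3/2-b+o(1)}.$$
Generate the input by drawing $M$ flows and then assigning their indices and their links by two independent uniform permutations. Condition on the key, the drawn flows, and their links. Bob's labels are then determined by the vector of shifts.

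W.h.p. there are at most $2\lambda TM$ packets, and hence at most $(2\lambda TM+1)^A$ shift vectors with sum at most $A$. A fixed labeling agrees with the uniform index permutation in at least $m$ places with probability at most $1/m!$. For $m=\lceil M^{3/2-b+\eta}\rceil$, the union bound $(2\lambda TM+1)^A/m!$ tends to zero. ∎

## VIII. Discussion

### A. Source of the formula

Invisibility lets Alice hold about $\sqrt M$ packets at a time, and the network blurs ranks by about $M^b$. Each packet can therefore carry $(1/2-b)\log M$ nats. An index costs $\log M$ nats, of which the first packet of the flow supplies $(1/2-b)\log M$. The remaining $(1/2+b)\log M$ must come from later packets, so each later packet pays for $\kappa$ traced flows.

Under (2), the traffic law enters the answer only through $a$ and $\nu$. Almost all flows with at least two packets can be traced up to $b=1/2-1/\nu$.

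### B. Consequences for network design

In this regime, delay without reordering gives no protection, because Theorems 1 and 2 use only the order of packets. For every regular law, depth $M^{1/2-\eta}$ leaves a positive fraction of the flows exposed, whereas a timed mix of depth $\sqrt M$ protects almost all of them. In Setting 2, the same transition occurs at $M^{1/2+o(1)}$ queues.

These guarantees concern invisible fingerprinting. They do not cover an attacker who accepts detection, or one who sends the input timings to Bob over a separate channel.

### C. Delay, key, and computation

In Theorems 1 and 2, no packet is delayed by more than $\delta T/2=o(T/\sqrt M)$ in real time. Theorem 1 uses $O(M\log M)$ bits of key and a table look-up. Theorem 2 uses random functions and exhaustive decoding, and we make no claim that it is efficient.

## IX. Future Work

When (2) fails, the optimum lies between $\underline f(b)$ and $f(b)$, and we have not determined it. Lost packets, dummy packets, and unmonitored flows that Bob cannot separate all disturb the ranks, so they call for a different synchronization method. It would also be useful to attain Theorem 2 with a short key and efficient decoding. Finally, we have kept the flow law fixed, and our results do not address the regime $T\to\infty$ of [11].

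## X. Conclusion

We studied invisible fingerprinting of many short i.i.d. flows through networks that neither lose nor add packets. For regular traffic satisfying (2), including Poisson flows and regular flows of fixed length, the largest traceable fraction at growing depth $M^{b+o(1)}$ is exactly (1). For Poisson flows, the same limit governs polynomially many parallel shared queues with secret random routing. For all regular traffic, two packets per flow suffice through a FIFO relay, and $1/2$ is the depth exponent needed to protect almost every flow.

## Appendix

### A. Properties and examples of regular traffic

The intensity is $\rho(t)=\sum_nn\int p_n(t,x_2,\dots,x_n)\,dx_2\cdots dx_n$. By symmetry and the Cauchy–Schwarz inequality,
$$\int|\rho'|\le2\sum_nn\int\sqrt{p_n}\,\left|\partial_1\sqrt{p_n}\right|\le2\sqrt{J\,\mathbb EN}.$$
Since $\rho$ is integrable, it is bounded.

Suppose that, in real time, each nonzero $p_n$ is positive on $(0,T)^n$ and $\log p_n$ is $\gamma$-Lipschitz in each coordinate. After the change of variable, each partial derivative of $\log p_n$ is at most $1+\gamma T/4$ in absolute value. Thus
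$$J\le\tfrac14(1+\gamma T/4)^2\,\mathbb EN^2 .$$
For Poisson flows, $\gamma=0$. For a renewal flow started at time zero whose gap density has a $\gamma_0$-Lipschitz logarithm, the hazard rate is at most $\gamma_0$. We may then take $\gamma=2\gamma_0$, and $N$ has all moments.

For Poisson flows, the real-time intensity of second packets is $\lambda^2te^{-\lambda t}$, and that of later packets is $\lambda(1-e^{-\lambda t})$. The ratio of the latter to the former is $(e^{\lambda t}-1)/(\lambda t)$, which increases in $t$. The normalized intensities are therefore stochastically ordered, which is (2).

### B. Proof of Lemma 1

Let $d$ denote the $L^2$ distance between square roots of densities. Total variation is at most $d$, and $d^2$ is subadditive under products.

Consider a cube of side $\delta$ formed by $n$ cells. Let $v=\sqrt{p_n}$, and let $\bar v$ and $v_*$ be its mean and root mean square on the cube. The square root of the density of $\bar P_\delta$ equals $v_*$ there. Since $0\le\bar v\le v_*$,
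$$\int(v-v_*)^2=2\delta^nv_*(v_*-\bar v)\le2\int(v-\bar v)^2\le\frac{2\delta^2}{\pi^2}\int|\nabla v|^2 .$$
The last step is the Poincaré inequality on a cube. Summing over cubes and over $n$ gives $d(P,\bar P_\delta)\le\delta\sqrt J$.

Translating all $n$ coordinates by $\delta$ changes $v$ by at most $\delta\sqrt n\,\|\nabla v\|_2$ in $L^2$. So the translate of $P$ is also within $\delta\sqrt J$ of $P$. Since $P_\delta$ is the translate of $\bar P_\delta$, we get $d(P,P_\delta)\le2\delta\sqrt J$. Taking products proves the lemma. ∎

### C. Proof of Lemma 2

Freshness fixes the conditional law of the requests at every step, and hence the joint law of input, requests, and output. Given the input and the past, the assignment of ranks is invariant in law under permutations of the packets in the cell. It is therefore a uniform bijection. Combined with the sorted uniform times, it places the packets independently and uniformly in the next cell. So the output has law $P_\delta^M$, and Lemma 1 gives invisibility.

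A cell with $k$ packets has at least $k/Q-D$ ranks with each digit. The number of requests for a given digit is binomial with mean $k/Q$ and variance at most $k/Q$. Summing over digits, the expected number of unmet requests is at most $\sqrt{kQ}+QD$.

By (3), we can choose $A\to\infty$ so slowly that the number $U\le2A/\delta+2$ of cells meeting $[-A,A]$ satisfies $UQD=o(M)$. The expected total number of unmet requests is then at most
$$M\int_{|t|>A}\rho+\sqrt{UQM\,\mathbb EN}+UQD=o(M).$$
Since $\delta\to0$, only $o(M)$ flows have two packets in one cell.

By Markov's inequality, the total displacement is at most $MB(D/B)^{1/4}$ w.h.p. under unmodified traffic. Invisibility transfers this bound to Alice's output. Put $w=\lceil\sqrt{BD}\rceil$. At most $M(B/D)^{1/4}=o(M)$ packets are displaced by more than $w$. Only $O(Mw/D)=o(M)$ ranks lie within $w$ of a block boundary. Every other packet keeps its block, so all but $o(M)$ flows are clean. ∎

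### D. Proof of (5)

Let $n_c$ be the number of packets in cell $c$. Since $\rho$ is bounded,
$$\mathbb E\sum_cn_c^2\le M^2\delta\,\mathbb EN\sup\rho+M\,\mathbb EN^2=O(M^2\delta).$$
In particular, the largest cell holds $o(M)$ packets. There are $O(\sqrt M)$ frame boundaries. By the Cauchy–Schwarz inequality, the cells whose ranks cross a frame boundary hold $O(M/\sqrt{\log M})$ packets in total.

Call a flow *good* if it has at least two packets, is clean, and has no packet in such a cell. All but $o(M)$ flows with at least two packets are good. The reading of a good flow equals its signature, and each of its packets lies in the same frame in Alice's input and output.

For a flow $i$ with at least two packets, let $Y_i$ count the other flows whose first and second packets lie in the same respective frames as those of $i$, in the input order. If good flows $i$ and $i'$ share a signature, then $i'$ is counted by $Y_i$. Their first packets also share a block, so $C_i=C_{i'}$. These digits are independent of the input. Given the input, the probability of such a collision for $i$ is therefore at most $\min\{1,Y_i/Q\}$.

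To bound $Y_i$, put $w=M^{-1/2}\log^2M$. At most $2(\log M)/w+2$ frames both meet $[-\log M,\log M]$ and span more than $w$ in time. They hold $O(M/\log M)$ packets. By symmetry among flows, the probability that flow $i$ has a packet in any frame spanning more than $w$ tends to zero.

Outside this event, $Y_i$ is at most the number of other flows whose pair $(X_1,X_2)$ lies in the square of side $2w$ centered at that of flow $i$. By the Lebesgue differentiation theorem, the probability of this square divided by its area converges almost surely to a finite limit. Markov's inequality gives $Y_i=O(Mw^2)=O(\log^4M)$ in probability. Since $Q$ grows polynomially, only $o(M)$ good flows share a signature with another good flow.

The remaining good flows have distinct signatures. Each flow that is not good can conflict with at most two of them, one through its signature and one through its reading. Only $o(M)$ such flows have a signature or a reading, which proves (5). ∎

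## References

[1] D. Chaum, "Untraceable electronic mail, return addresses, and digital pseudonyms," *Commun. ACM*, vol. 24, no. 2, 1981.

[2] A. Serjantov, R. Dingledine, and P. Syverson, "From a trickle to a flood: Active attacks on several mix types," in *Information Hiding*, 2002.

[3] X. Wang and D. S. Reeves, "Robust correlation of encrypted attack traffic through stepping stones by manipulation of interpacket delays," in *Proc. ACM CCS*, 2003.

[4] A. Houmansadr and N. Borisov, "SWIRL: A scalable watermark to detect correlated network flows," in *Proc. NDSS*, 2011.

[5] A. Houmansadr and N. Borisov, "The need for flow fingerprints to link correlated network flows," in *Privacy Enhancing Technologies*, 2013.

[6] N. Kiyavash, A. Houmansadr, and N. Borisov, "Multi-flow attacks against network flow watermarking schemes," in *Proc. USENIX Security*, 2008.

[7] J. A. Elices and F. Pérez-González, "The flow fingerprinting game," arXiv:1307.3341, 2013.

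[8] J. Cao, G. Cheng, and G. Liu, "A queueing-stability criterion for causal IPD-QIM network flow watermarking," arXiv:2607.14954, 2026.

[9] R. C. Chakinala, A. Kumarasubramanian, R. Manokaran, G. Noubir, C. Pandu Rangan, and R. Sundaram, "Steganographic communication in ordered channels," in *Information Hiding*, 2006.

[10] J. Estévez-Tapiador, J. Hernández-Castro, A. Alcaide, and A. Ribagorda, "On the distinguishability of distance-bounded permutations in ordered channels," *IEEE Trans. Inf. Forensics Security*, 2008.

[11] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of invisible flow fingerprinting," arXiv:1809.08514, 2018.

[12] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Towards provably invisible network flow fingerprints," in *Proc. Asilomar Conf.*, 2017, arXiv:1711.10079.

[13] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, 2001.

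[14] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[15] A. D. Ker, "Batch steganography and pooled steganalysis," in *Information Hiding*, 2006.

[16] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[17] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Covert communications on Poisson packet channels," in *Proc. Allerton Conf.*, 2015, arXiv:1610.00381.

[18] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.
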